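# Sharp Bounds on the Advantage of Indefinite Operator-valued Kernels over Non-negative Separable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional regression with separable kernels $g(x,z)T$ has been extended from non-negative kernels to indefinite ones. We determine how much this extension can gain under squared loss. Consider bounded targets and i.i.d. inputs, and let kernels of either kind be tuned to the problem and the sample size, but not to the data. An indefinite separable kernel can then converge polynomially faster than *every* non-negative separable kernel. If the indefinite rate is $n^{-\alpha}$, the best exponent that can be guaranteed for non-negative separable kernels is exactly $\alpha/(1+\alpha)$ for trace-class noise ($0<\alpha\le1$), and exactly $\alpha/(2-\alpha)$ for white noise ($0<\alpha<1$). For noisy scalar outputs there is no gain. At the training inputs, under white noise, there is no gain in rate: a signed sum of $r$ separable kernels with Hilbert–Schmidt values can gain a factor of order $r\log(2r)$, and no more.

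## 1 Introduction

We study the estimation of a map $F:\mathcal X\to\mathcal Y$ between function spaces from noisy examples. A standard tool is ridge regression with a separable kernel $g(x,z)T$, where both the scalar kernel $g$ and the operator $T$ are non-negative (Kadri et al., 2016). Saha and Balamurugan (2020) allow either factor to be indefinite. They construct the associated reproducing kernel Krein space (RKKS) and replace minimization of the regularized loss by stabilization. In their experiments the two approaches perform comparably, and their generalization bound does not separate them.

There is a reason to suspect that no separation exists. At the training inputs, the stabilizer multiplies each eigencomponent of the data by $s/(s+\lambda)$, where $s$ is an eigenvalue of the block kernel matrix. Replacing $s$ by $|s|$ preserves separability and increases neither bias nor variance. We show that this reasoning fails at new inputs, and we measure by how much.

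**Contributions:** Our first results concern bounded targets, i.i.d. inputs, and kernels that may depend on the sample size $n$ but not on the sample. We construct problems on which an indefinite separable kernel has risk $O(1/n)$, while every non-negative separable kernel has worst-case risk at least $n^{-1/2}$ up to logarithms. We find the exact trade-off between the two exponents, for trace-class noise and for white noise. We then consider the error at fixed training inputs under white noise. Here the largest possible gain of a signed sum of $r$ separable Hilbert–Schmidt kernels has exact order $r\log(2r)$. All comparisons are with non-negative *separable* kernels.

**Paper organization:** Section 2 defines the kernels and Section 3 formulates the learning problem. Section 4 treats the generalization error and Section 5 the error at the training inputs. Related work appears in Section 6, and Section 7 concludes. Proofs are in Appendices A–D.

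## 2 Generalized Operator-valued Kernels with Separable Terms

**Assumption 2.1.** Unless stated otherwise, $\mathcal X$ and $\mathcal Y$ are infinite-dimensional separable real Hilbert spaces, such as $L^2([0,1])$.

"Non-negative" always means positive semidefinite. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. We write $P_U$ for the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$.

**Definition 2.1. $r$-term kernel.** An $r$-term kernel is
$$\breve K(x,z)=\sum_{l=1}^r g_l(x,z)T_l .$$
Each $g_l$ is a difference of two bounded measurable non-negative scalar kernels. Each $T_l$ is a bounded self-adjoint operator on $\mathcal Y$ with an orthonormal eigenbasis. The kernel is *separable* if $r=1$, and *non-negative separable* if, in addition, $g_1$ and $T_1$ are non-negative.

Every $r$-term kernel is a difference of non-negative operator-valued kernels. It is therefore a generalized kernel in the sense of Saha and Balamurugan (2020).

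## 3 Learning Problem Formulation

We observe $y_i=F(x_i)+\xi_i$ for $i=1,\dots,n$. The errors are independent and centered, are independent of the inputs, and have covariance $\Sigma$. We consider *trace-class noise*, where $\operatorname{Tr}\Sigma<\infty$ and $y_i\in\mathcal Y$, and *white noise*, where $\Sigma=I$.

Let $\breve{\mathbf K}=(\breve K(x_i,x_j))_{ij}$ and $\lambda>0$. The stabilizer of the regularized squared loss is
$$\hat F(x)=\sum_i\breve K(x,x_i)u_i,\qquad(\breve{\mathbf K}+\lambda I)\mathbf u=\mathbf y .$$
We call $(\breve K,\lambda)$ *admissible* if $\breve{\mathbf K}+\lambda I$ is almost surely invertible. For a non-negative kernel, $\hat F$ is the ridge estimator.

Write $\hat F(x)=\sum_iW_i(x)y_i$. Given the inputs, the mean squared error at $x$ is
$$\ell(x)=\Big\|F(x)-\sum_iW_i(x)F(x_i)\Big\|^2+\sum_i\|W_i(x)\Sigma^{1/2}\|_2^2 .$$
For white noise we take this formula as the definition. The risk is $R_n(\breve K,\lambda;F)=\mathbb E\,\ell(x)$, where $x,x_1,\dots,x_n$ are i.i.d. with law $\mu$.

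**Assumption 3.1.** The target class $\mathcal F$ is a non-empty set of measurable maps with $\|F(x)\|\le1$ for all $x$.

Define
$$\mathcal R_n^{\pm}(\mathcal F)=\inf_{\breve K,\lambda}\ \sup_{F\in\mathcal F}R_n(\breve K,\lambda;F),$$
where the infimum is over admissible pairs with $\breve K$ separable. Define $\mathcal R_n^+(\mathcal F)$ in the same way, using non-negative separable kernels.

For a separable kernel $gT$, put $G=(g(x_i,x_j))_{ij}$ and $g_x=(g(x,x_i))_i$. If $Tv=tv$, then
$$W_i(x)v=w_i(x;t)\,v,\qquad w(x;t)=t(tG+\lambda I)^{-1}g_x. \tag{1}$$

## 4 Bounds on Generalization Error

**An example with input-dependent output modes:** Let $\mu$ be any non-atomic distribution. Let $T_0$ be any trace-class operator with orthonormal eigenbasis $e_1,e_2,\dots$ and eigenvalues $t_1>t_2>\dots>0$. The output kernel $e^{-\gamma|s-t|}$ used by Saha and Balamurugan gives such an operator.

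Take positive non-increasing sequences $p_k,\theta_k,\sigma_k\le1$ with $\sum_kp_k=1$. Partition $\mathcal X$ into cells $\Omega_k$ of measure $p_k$, and set
$$\mathcal F=\Big\{\sum_ka_k\mathbf 1_{\Omega_k}e_k:\ |a_k|\le\theta_k\Big\},\qquad \Sigma e_k=\sigma_k^2e_k. \tag{2}$$

Split each of the first $d$ cells into $M$ pieces of equal measure. Define
$$g(x,z)=\varepsilon-\Big(\frac{\lambda}{t_k}-\varepsilon^2\Big)\mathbf 1[x,z\text{ lie in the same piece}]\qquad(x,z\in\Omega_k,\ k\le d), \tag{3}$$
and let $g=0$ elsewhere. On $\Omega_k$, the narrow negative term almost cancels the regularizer in the direction $e_k$, and in no other direction. Each cell thus selects its own output mode.

**Lemma 4.1.** Consider problem (2). For all $n,d\ge1$ and $\lambda,\delta>0$, one can choose $\varepsilon$ and $M$ so that $(gT_0,\lambda)$ is admissible and
$$\sup_{F\in\mathcal F}R_n(gT_0,\lambda;F)\le\frac2n\sum_{k\le d}\sigma_k^2+\sum_{k\le d}p_k\theta_k^2e^{-np_k}+\sum_{k>d}p_k\theta_k^2+\delta .$$

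A non-negative separable kernel cannot make this selection, because the output subspaces it learns on different cells are necessarily nested.

**Lemma 4.2.** In problem (2), for all $n,d\ge1$,
$$\mathcal R_n^+(\mathcal F)\ge\min\Big\{\frac{d\,p_d\theta_d^2}{16},\ \frac{d^2\sigma_d^2}{64\,n}\Big\}.$$

**Theorem 4.3 (Separation).** Let $\mu$ be non-atomic. The constants below depend only on $\alpha$.

1. For each $\alpha\in(0,1]$ there are a class $\mathcal F$ satisfying Assumption 3.1 and a covariance with $\operatorname{Tr}\Sigma=1$ such that, for all $n$,
$$\mathcal R_n^\pm(\mathcal F)\le3n^{-\alpha},\qquad\mathcal R_n^+(\mathcal F)\ge\frac{c\,n^{-\alpha/(1+\alpha)}}{\log^4(2n)} .$$
2. For white noise and each $\alpha\in(0,1)$ there is such a class with
$$\mathcal R_n^\pm(\mathcal F)\le Cn^{-\alpha},\qquad\mathcal R_n^+(\mathcal F)\ge c\,n^{-\alpha/(2-\alpha)} .$$

We now show that no example can widen either gap in the exponents. Distances between targets are measured in $L^2(\mu)\otimes\mathcal Y$.

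**Lemma 4.4.** Let Assumption 3.1 hold. Let $U\subset L^2(\mu)$ have dimension $m$, let $V\subset\mathcal Y$ be a closed subspace, and let $\tau\in(0,\infty)$ satisfy $\operatorname{Tr}(P_V\Sigma P_V)\le\tau$. Then
$$\mathcal R_N^+(\mathcal F)\le\sup_{F\in\mathcal F}\operatorname{dist}(F,U\otimes V)^2+\frac{(1+\tau)m}{N}.$$

The proof also shows that $\mathcal R_n^+=\mathcal R_n^\pm$ when $\mathcal Y=\mathbb R$ and the noise variance is positive. The advantage in Theorem 4.3 therefore has no scalar counterpart.

**Theorem 4.5 (Converse).** Let $\mu$ be arbitrary and let Assumption 3.1 hold. Suppose that an admissible pair with an $r$-term kernel has worst-case risk at most $\rho$ at sample size $n$. Then for every $N$:

1. for trace-class noise, $\mathcal R_N^+(\mathcal F)\le2\rho+2(1+\operatorname{Tr}\Sigma)\,rn/N$;
2. for white noise and $r=1$, $\mathcal R_N^+(\mathcal F)\le2\rho+512\,(n\rho)^2/N$.

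Taking $n=\lceil N^{1/(1+\alpha)}\rceil$ and $n=\lceil N^{1/(2-\alpha)}\rceil$ respectively gives the exact trade-off.

**Corollary 4.5.1.** Let Assumption 3.1 hold and suppose $\mathcal R_n^\pm(\mathcal F)=O(n^{-\alpha})$. For trace-class noise and $0<\alpha\le1$, we have $\mathcal R_n^+(\mathcal F)=O(n^{-\alpha/(1+\alpha)})$. For white noise and $0<\alpha<1$, we have $\mathcal R_n^+(\mathcal F)=O(n^{-\alpha/(2-\alpha)})$. By Theorem 4.3, neither exponent can be increased.

## 5 Bounds on the Error at the Training Inputs

In this section the inputs are fixed and distinct, the noise is white, and Assumption 3.1 is dropped. With $f=(F(x_i))_i$ and $H=\breve{\mathbf K}(\breve{\mathbf K}+\lambda I)^{-1}$, the error at the training inputs is
$$\mathcal E(\breve K,\lambda;F)=\sum_i\ell(x_i)=\|(I-H)f\|^2+\|H\|_2^2 .$$
The argument of Section 1 settles the case $r=1$. It does not apply to $g_1T_1-g_2T_2$, since the absolute value of a sum of Kronecker products need not be a Kronecker product.

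**Definition 5.1. Staircase.** A staircase is a finite-dimensional subspace $\operatorname{span}\{u_i\otimes v_j:i\le k_j\}$, where $(u_i)$ and $(v_j)$ are orthonormal systems and the $k_j\ge0$ are integers.

For $K=\sum_{l=1}^rA_l\otimes B_l$, let $K^\Gamma=\sum_lA_l\otimes B_l^\top$ be its partial transpose. Let $\nu(\cdot)$ count singular values larger than $1$.

**Lemma 5.1.** Let the $A_l$ and $B_l$ be real square matrices, and let $b=\lceil\log_2(16r)\rceil$. There is a staircase $\mathcal W$ with
$$\dim\mathcal W\le512\,rb\,\nu(K^\Gamma),\qquad\|P_{\mathcal W}^\perp K\|^2\le8r(2b+1).$$

**Theorem 5.2.** In the setting of this section, there are absolute constants $c,C>0$ with the following properties.

1. Let $(\breve K,\lambda)$ be admissible, where $\breve K$ has $r$ terms and each $T_l$ is Hilbert–Schmidt. There is a non-negative separable kernel $K_+$, depending on $\breve K$, $\lambda$ and the inputs, such that
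$$\mathcal E(K_+,1;F)\le Cr\log(2r)\,\mathcal E(\breve K,\lambda;F)\quad\text{for every }F.$$
2. For every $r\ge8$ there are inputs, such a pair $(\breve K,\lambda)$ and a bounded class $\mathcal F$ for which every non-negative separable $K_+$ and every $\lambda'>0$ satisfy
$$\sup_{F\in\mathcal F}\mathcal E(K_+,\lambda';F)\ge c\,r\log(2r)\sup_{F\in\mathcal F}\mathcal E(\breve K,\lambda;F)>0.$$

## 6 Related Work

Stabilization in scalar-valued RKKS goes back to Ong et al. (2004). Oglic and Gärtner (2019) relate Krein ridge regression to flipping the spectrum, and Liu et al. (2020) prove learning rates for regularized least squares in RKKS. The limitations of separable kernels, and non-separable alternatives, are discussed by Álvarez et al. (2012) and Huusari and Kadri (2021). We know of no earlier rate separation between indefinite and non-negative separable kernels.

The idea that a narrow spike in a kernel imitates a ridge penalty is used by Haas et al. (2023). Kobak et al. (2020) and Tsigler and Bartlett (2023) show that a negative ridge parameter can beat positive ones for the *same* features. Theorem 4.3 instead compares against all non-negative separable kernels. Lemma 4.4 adapts the least favorable prior argument of linear minimax theory (Pinsker, 1980).

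Cadney et al. (2014) conjectured, and Song et al. (2021) proved, that $\operatorname{rank}K\le r\operatorname{rank}K^\Gamma$. Rescaling Lemma 5.1 gives a version for singular values:
$$s_{512rbm+1}(K)\le\sqrt{8r(2b+1)}\;s_{m+1}(K^\Gamma)\qquad(m\ge0).$$
Applied to tensor powers, this recovers the rank inequality. Our proof uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001) to make a maximal-rank argument of Flanders (1962) quantitative.

## 7 Conclusion

With kernels tuned to the sample size, indefiniteness can improve the learning rate of separable operator-valued kernels, and Corollary 4.5.1 gives the largest possible improvement in the exponent. For trace-class noise, our bounds leave a gap of $\log^4n$. The kernel (3) is finely tuned, and we make no claim about stationary kernels or about one kernel used for all $n$. On problem (2), the non-negative but non-separable kernel $\sum_{k\le d}\mathbf 1_{\Omega_k}(x)\mathbf 1_{\Omega_k}(z)e_ke_k^\top$ does equally well. Indefiniteness achieves this performance with a single separable term.

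## A Proof of the Separation Theorem

Let $n_k$ be the number of training inputs in $\Omega_k$.

**Proof of Lemma 4.1.** The *pattern* of $(x,x_1,\dots,x_n)$ records which of the first $d$ cells, if any, contains each point, and which points share a piece. The pattern and $\varepsilon$ determine $G$ and $g_x$. The patterns range over a finite set that does not depend on $M$.

*Invertibility.* The matrix $G$ is block diagonal over cells. For $k\le d$, the block of $G+(\lambda/t_j)I$ belonging to $\Omega_k$ is
$$\varepsilon\mathbf 1\mathbf 1^\top-(\lambda/t_k-\varepsilon^2)B+(\lambda/t_j)I,$$
where the $0$–$1$ matrix $B$ records shared pieces. Its determinant is a polynomial in $\varepsilon$ that is positive at $\varepsilon=\sqrt{\lambda/t_k}$. Hence, for $\varepsilon$ outside a countable set, these blocks are invertible for every $j$ and every pattern.

Since $T_0$ is compact, $G\otimes T_0+\lambda I$ is then invertible. The $W_i(x)$ are Hilbert–Schmidt because $T_0$ is. So for each such $\varepsilon$, the error $\ell(x)$ has a finite bound that is uniform in the inputs, in $F\in\mathcal F$ and in $M$.

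*Error when no two points share a piece.* Let $x\in\Omega_k$ with $k\le d$. Now $B=I$. By (1), in direction $e_j$ every training point in $\Omega_k$ receives the weight
$$\frac{\varepsilon}{\varepsilon n_k+\varepsilon^2+\lambda/t_j-\lambda/t_k},$$
and all other points receive weight zero.

For $j=k$ this weight is $1/(n_k+\varepsilon)$. For $j\ne k$ it is $O(\varepsilon t_j)$ as $\varepsilon\to0$, uniformly in $j$, because $\inf_{j\ne k}|t_j-t_k|>0$. Thus $\ell(x)$ tends to $\sigma_k^2/n_k$ if $n_k\ge1$, uniformly in $F$ and the pattern. If $n_k=0$, or if $x\in\Omega_k$ with $k>d$, then $\ell(x)=a_k^2\le\theta_k^2$.

*Averaging.* We have $\mathbb P(n_k=0)\le e^{-np_k}$ and
$$\mathbb E\big[\mathbf 1_{n_k\ge1}/n_k\big]\le2\,\mathbb E\big[1/(n_k+1)\big]\le2/(np_k).$$
Fix a sufficiently small $\varepsilon$ outside the exceptional set. The event that no piece is shared then contributes at most the stated bound with $\delta/2$ in place of $\delta$. Its complement has probability at most $(n+1)^2/M$, so it contributes at most $\delta/2$ for large $M$. ∎

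**Proof of Lemma 4.2.** Let $gT$ be non-negative separable, with eigenbasis $Tv_j=\tau_jv_j$. Write $\mathbb E_k$ for expectation over all inputs conditional on $x\in\Omega_k$. Put
$$\phi_k(t)=\mathbb E_k\|w(x;t)\|^2,\qquad S_k(t)=\sum_{i:\,x_i\in\Omega_k}w_i(x;t).$$
For $\gamma\ge0$, the function $t/(t\gamma+\lambda)$ increases on $t\ge0$. Diagonalizing $G\succeq0$ in (1) therefore shows that $\phi_k$ is non-decreasing.

Let $Q_k$ project onto the closed span of those $v_j$ with $np_k\phi_k(\tau_j)\ge1/4$. By monotonicity, the ranges of the $Q_k$ are totally ordered by inclusion. For every other $j$, Cauchy–Schwarz gives
$$|\mathbb E_kS_k(\tau_j)|\le\mathbb E_k\big[\sqrt{n_k}\,\|w(x;\tau_j)\|\big]\le\sqrt{np_k\phi_k(\tau_j)}<1/2,$$
and so $\mathbb E_k(1-S_k(\tau_j))^2\ge1/4$.

Take $a_k=\pm\theta_k$ with independent uniform signs. For $x\in\Omega_k$, averaging over the signs removes the cross terms between cells. The average of $\ell(x)$ is thus at least
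$$\theta_k^2\sum_j\langle e_k,v_j\rangle^2(1-S_k(\tau_j))^2+\sum_j\|w(x;\tau_j)\|^2\langle\Sigma v_j,v_j\rangle .$$
Consequently
$$\sup_{F\in\mathcal F}R_n(gT,\lambda;F)\ge\sum_k\Big[\frac{p_k\theta_k^2}{4}\|(I-Q_k)e_k\|^2+\frac{\operatorname{Tr}(Q_k\Sigma Q_k)}{4n}\Big]. \tag{4}$$

Call $k\le d$ *good* if $\|Q_ke_k\|^2\ge1/2$. If at least $d/2$ indices are not good, then (4) is at least $dp_d\theta_d^2/16$.

Otherwise, list the good indices in increasing order of their projections. The $i$-th projection $Q$ satisfies $\|Qe_k\|^2\ge1/2$ for the first $i$ listed indices $k$. Hence
$$\operatorname{Tr}(Q\Sigma Q)=\sum_k\sigma_k^2\|Qe_k\|^2\ge i\sigma_d^2/2.$$
There are more than $d/2$ good indices, so these traces sum to at least $d^2\sigma_d^2/16$. Then (4) is at least $d^2\sigma_d^2/(64n)$. ∎

**Proof of Theorem 4.3.** For part 1, take $p_k\propto1/(k\log^2(k+1))$, $\sigma_k^2=p_k$ and $\theta_k^2=p_k^\alpha$. Since $u^\alpha e^{-u}\le1$,
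$$\sum_kp_k\theta_k^2e^{-np_k}\le n^{-\alpha}.$$
Letting $d\to\infty$ and $\delta\to0$ in Lemma 4.1 gives $\mathcal R_n^\pm\le2/n+n^{-\alpha}$. The two terms in Lemma 4.2 have orders $d^{-\alpha}\log^{-2-2\alpha}(d+1)$ and $d/(n\log^2(d+1))$. Choose $d=\lceil n^{1/(1+\alpha)}\rceil$.

For part 2, take $\sigma_k=\theta_k=1$ and $p_k\propto k^{-1-a}$, where $a=\alpha/(1-\alpha)$. Since $p_ke^{-np_k}\le1/n$, Lemma 4.1 gives $\mathcal R_n^\pm\le3d/n+O(d^{-a})$. This is $O(n^{-\alpha})$ at $d=\lceil n^{1/(1+a)}\rceil$. Lemma 4.2 with $d=\lceil n^{1/(2+a)}\rceil$ gives $\mathcal R_n^+\ge cn^{-a/(2+a)}=cn^{-\alpha/(2-\alpha)}$. ∎

## B Proof of the Converse

**Proof of Lemma 4.4.** Let $\beta$ be the claimed bound. Consider estimators $\sum_iw_iP_Vy_i$ whose scalar weights depend on $x,x_1,\dots,x_N$. For a non-negative scalar kernel $g$ and a number $a$, put
$$\mathcal L(w;g,a)=a+\mathbb E\big[g(x,x)-2w^\top g_x+w^\top(G+\tau I)w\big].$$
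This expression is affine in $(g,a)$. The risk at $F$ is at most $\mathcal L(w;g_F,a_F)$, where
$$g_F(x,z)=\langle P_VF(x),P_VF(z)\rangle,\qquad a_F=\mathbb E\|P_V^\perp F(x)\|^2 .$$

Let $\mathcal C$ be the convex hull of the pairs $(g_F,a_F)$. For $(g,a)\in\mathcal C$, the minimum $\Psi(g,a)$ of $\mathcal L$ over $w$ is attained at $w^g=(G+\tau I)^{-1}g_x$. These are the ridge weights for the non-negative separable kernel $gP_V$ with $\lambda=\tau$.

Take an orthonormal basis $\psi_1,\dots,\psi_m$ of $U$, and set $w_i^0=N^{-1}\sum_s\psi_s(x)\psi_s(x_i)$. The mean of this estimator is the projection of $F$ onto $U\otimes V$. Each of its $m$ coefficients contributes a variance term of at most $(1+\tau)/N$ to $\mathcal L$. Thus $\mathcal L(w^0;g_F,a_F)\le\beta$ for all $F$, and so $\Psi\le\beta$ on $\mathcal C$.

Fix $h\in(0,1)$, and choose $(g,a)\in\mathcal C$ with $\Psi(g,a)\ge\sup_{\mathcal C}\Psi-h^2$. Along the segment from $(g,a)$ to $(g_F,a_F)$, the initial derivative of $\Psi$ is $\mathcal L(w^g;g_F,a_F)-\Psi(g,a)$. The second derivative is bounded in absolute value by some $D=D(N,\tau)$, since all kernels involved are bounded by $1$ and $\|(G+\tau I)^{-1}\|\le1/\tau$. A step of length $h$ raises $\Psi$ by at most $h^2$. Therefore
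$$\mathcal L(w^g;g_F,a_F)\le\beta+(1+D/2)h\qquad\text{for every }F\in\mathcal F .$$
Let $h\to0$. ∎

For $\mathcal Y=V=\mathbb R$, take $\tau$ equal to the noise variance, and let $w^0$ be the weights of any stabilizer with finite worst-case risk. The same argument gives $\mathcal R_N^+\le\mathcal R_N^\pm$, and hence equality.

**Proof of Theorem 4.5.** *Part 1.* Let $P$ be the random projection in $L^2(\mu)$ onto the span of the $rn$ functions $g_l(\cdot,x_i)$. The estimator lies in $\operatorname{ran}P\otimes\mathcal Y$. With $\bar P=\mathbb EP$, it follows that
$$\langle F,((I-\bar P)\otimes I)F\rangle\le\rho\qquad(F\in\mathcal F).$$
We have $0\preceq\bar P\preceq I$ and $\operatorname{Tr}\bar P\le rn$. Let $U$ be spanned by the eigenvectors of $\bar P$ with eigenvalue above $1/2$. Then $\dim U\le2rn$ and $P_U^\perp\preceq2(I-\bar P)$. Apply Lemma 4.4 with $V=\mathcal Y$ and $\tau\downarrow\operatorname{Tr}\Sigma$.

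*Part 2.* Let $Tv_j=\tau_jv_j$ and $f_j=\langle F(\cdot),v_j\rangle$. Let $M_j$ be the integral operator on $L^2(\mu)$ with kernel
$$m_j(x,z)=\sum_i\mathbb E[w_i(x;\tau_j)\mid x,\ x_i=z].$$
The mean of the $j$-th coordinate of $\hat F$ is $M_jf_j$. The inequalities of Jensen and Cauchy–Schwarz give
$$\sum_j\|(I-M_j)f_j\|^2\le\rho,\qquad\sum_j\|M_j\|_2^2\le n\sum_j\mathbb E\|w(x;\tau_j)\|^2\le n\rho .$$

Let $U_j$ be the spectral subspace of $(I-M_j)^*(I-M_j)$ for $[0,1/2)$. Then $\operatorname{dist}(f_j,U_j)^2\le2\|(I-M_j)f_j\|^2$. For $f\in U_j$ we have $\|M_jf\|\ge(1-2^{-1/2})\|f\|\ge\|f\|/4$. Hence $\dim U_j\le16\|M_j\|_2^2$, and $m:=\sum_j\dim U_j\le16n\rho$.

The spaces $U=\sum_jU_j$ and $V=\operatorname{span}\{v_j:U_j\ne0\}$ have dimension at most $m$, and $\operatorname{dist}(F,U\otimes V)^2\le2\rho$. If $m=0$, use the zero kernel. Otherwise, Lemma 4.4 with $\tau=m$ gives $\mathcal R_N^+\le2\rho+2m^2/N$. ∎

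## C Proof of Lemma 5.1

In Appendices C and D, the letter $e$ denotes standard basis vectors. We first treat a single scale.

**Lemma C.1.** Let $E$ be a Euclidean space, let $A_l:E\to\mathbb R^n$ be linear, let $B_l\in\mathbb R^{q\times q}$, and let $k\ge1$ be an integer. There are subspaces $U\subset\mathbb R^n$, $V\subset\mathbb R^q$ and $X\subset E$ with $\dim U\le2(k-1)$ and $\dim X\le4rk$, such that
$$\|(P_U^\perp\otimes P_V^\perp)K\|^2\le8r,\qquad k\dim V\le8r\,\nu\big(K^\Gamma(P_X\otimes I)\big).$$

*Proof.* We may assume $\dim E\ge k$. Otherwise extend the $A_l$ by zero and, at the end, project $X$ back onto $E$. This cannot decrease the count $\nu$.

Complexify all spaces and put $p=2r$. Choose $\varepsilon>0$ with $\varepsilon^2\|\sum_lB_lB_l^\top\|\le1$. For $z\in E\otimes\mathbb C^p$, define
$$\hat A_lz=\big((A_l\otimes I_p)z,\ \varepsilon\,e_l\otimes z\big).$$

*Step 1: maximal volume.* For unit vectors $z_1,\dots,z_k$, define $M$ on $\mathbb C^k\otimes\mathbb C^r$ by $M(e_i\otimes e_l)=\hat A_lz_i$. Choose the $z_i$ to maximize $\det(M^*M)$. The maximum is positive because $\varepsilon>0$. The maximizers are orthonormal, since otherwise orthogonalizing one against the others and renormalizing would increase the determinant.

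Let $P$ project onto $\operatorname{ran}M$, and let $S_i$ be the $i$-th diagonal $r\times r$ block of $(M^*M)^{-1}$. For a unit vector $z$, define $N_z$ by $N_ze_l=\hat A_lz$.

Replace $z_i$ by $z_i+tz$, and average over the argument of $t\in\mathbb C$. By the second-order expansion of $\log\det$, the average change in $\log\det(M^*M)$ is
$$|t|^2\operatorname{Tr}\big(S_iN_z^*(I-P)N_z\big)+O(|t|^3).$$
By maximality and homogeneity, this is at most the average of $r\log\|z_i+tz\|^2$, which is at most $r|t|^2$. So the displayed trace is at most $r$.

Put $S=(k^{-1}\sum_iS_i)^{1/2}$ and change basis:
$$A_l'=\sum_jS_{jl}A_j,\qquad\hat A_l'=\sum_jS_{jl}\hat A_j,\qquad B_l'=\sum_j(S^{-1})_{lj}B_j .$$
This leaves $K$ and $K^\Gamma$ unchanged. Averaging the trace bound over $i$ gives
$$\sum_l\|(I-P)\hat A_l'z\|^2\le r\|z\|^2\quad\text{for all }z. \tag{5}$$

*Step 2: the subspaces $U$ and $V$.* Let $P_0$ project onto the span of the vectors $(A_l\otimes I_p)z_i$. Let $D$ be the average of the $p$ diagonal $n\times n$ blocks of $P_0$. Then $0\preceq D\preceq I$ and $\operatorname{Tr}D\le k/2$.

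Dropping the second component of $\hat A_l'$ can only decrease distances, so (5) also holds for $P_0$ and $A_l'\otimes I_p$. Taking $z=w\otimes e_a$ and averaging over $a\le p$ gives $\sum_lA_l'^*(I-D)A_l'\preceq rI$.

Let $U_0$ be spanned by the eigenvectors of $D$ with eigenvalue above $1/2$. Then $\dim U_0\le k-1$ and $P_{U_0}^\perp\preceq2(I-D)$. Let $V_0$ be spanned by the eigenvectors of $\Phi=\sum_lB_l'B_l'^*$ with eigenvalue above $4$. Factoring a sum as a block row times a block column gives
$$\Big\|\sum_la_l\otimes b_l\Big\|^2\le\Big\|\sum_la_l^*a_l\Big\|\,\Big\|\sum_lb_lb_l^*\Big\|.$$
Hence $\|(P_{U_0}^\perp\otimes P_{V_0}^\perp)K\|^2\le2r\cdot4$. Let $U$ and $V$ be spanned by the real and imaginary parts of vectors in $U_0$ and $V_0$.

*Step 3: the dimension of $V$.* Let $v=\dim V_0$, and define $Jy=\sum_le_l\otimes B_l'^\top y$ on $\overline{V_0}$. Since $\|Jy\|^2=\langle y,\overline\Phi y\rangle$, the pseudo-inverse satisfies $\|J^+\|_2^2\le v/4$.

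Put $M'=M(I_k\otimes S)$ and $\hat K=\sum_l\hat A_l\otimes B_l^\top$. For $y\in\overline{V_0}$,
$$\hat K(z_i\otimes y)=(M'\otimes I)(e_i\otimes Jy).$$
Identify $z_i$ with $e_i$. The restriction of $\hat K$ to $\operatorname{span}(z_i)\otimes\overline{V_0}$ then has the left inverse $(I_k\otimes J^+)(M'^+\otimes I)$.

The diagonal blocks of $M'^+(M'^+)^*$ are $S^{-1}S_iS^{-1}$, and they sum to $kI$. So this left inverse has squared Hilbert–Schmidt norm $k\|J^+\|_2^2\le kv/4$. The $kv$ singular values of the restriction therefore satisfy $\sum_js_j^{-2}\le kv/4$. At least half of them satisfy $s_j^2>2$.

After reordering tensor factors, the choice of $\varepsilon$ gives
$$\|\hat K\zeta\|^2\le\|(K^\Gamma\otimes I_p)\zeta\|^2+\|\zeta\|^2.$$
Let $X$ be spanned by the real and imaginary parts of the $p$ components of each $z_i$. Then $\dim X\le4rk$ and $kv/2\le p\,\nu(K^\Gamma(P_X\otimes I))$. Since $\dim V\le2v$, the lemma follows. ∎

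**Proof of Lemma 5.1.** Set $Z_s=X_s=0$ for $s<0$. For $s=0,1,\dots$, apply Lemma C.1 with $k=2^s$ to the restrictions of the $A_l$ to $Z_{s-b}^\perp$. Call the resulting spaces $U_s,V_s,X_s$, and define
$$Z_s=Z_{s-1}+U_s+X_{s-b}+\sum_l(A_lZ_{s-b}+A_l^\top Z_{s-b}).$$
Then $Z_0=0$. Since $2^b\ge16r$, induction gives
$$\dim Z_s\le(4+2+\tfrac14+1)2^s\le8\cdot2^s.$$

We have $V_s=0$ once $2^s>8r\nu(K^\Gamma)$. Let $t$ be the first index with $V_t=0$, and put $\mathcal W=\sum_{s<t}Z_{s+1}\otimes V_s$. This is a staircase, as one sees by choosing bases adapted to the chains $Z_s$ and $\sum_{s\le j<t}V_j$.

*Dimension.* By construction,
$$X_s\subset Z_{s+b}\ominus Z_{s-b},\qquad A_lX_s\subset Z_{s+2b}\ominus Z_{s-2b}.$$
As $s$ ranges over one residue class modulo $4b$, the restrictions of $K^\Gamma$ to $X_s\otimes\mathbb R^q$ thus have orthogonal domains and orthogonal ranges. Hence $\sum_s\nu(K^\Gamma(P_{X_s}\otimes I))\le4b\,\nu(K^\Gamma)$, and
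$$\dim\mathcal W\le16\sum_s2^s\dim V_s\le512\,rb\,\nu(K^\Gamma).$$

*Norm.* Put $\Delta_s=Z_{s+1}\ominus Z_s$ for $s<t$, and $\Delta_t=Z_t^\perp$. These spaces decompose $\mathbb R^n$. Let $K_s=(P_{\Delta_s}\otimes P_{V_s}^\perp)K$. Since $\Delta_s\otimes V_s\subset\mathcal W$, we have $\|P_{\mathcal W}^\perp K\zeta\|^2\le\sum_s\|K_s\zeta\|^2$.

Each $P_{\Delta_s}A_l$ vanishes on $Z_{s-b}$, and $\Delta_s\perp U_s$. So $\|K_s\|^2\le8r$. For $s<t$, the map $P_{\Delta_s}A_l$ also vanishes on $Z_{s+1+b}^\perp$. Hence $K_s$ and $K_{s'}$ have orthogonal row spaces when $|s-s'|\ge2b+1$. Summing over residue classes modulo $2b+1$ proves the bound. ∎

## D Proof of Theorem 5.2

### D.1 Upper bound

Let $K=\breve{\mathbf K}/\lambda$ and $H=K(I+K)^{-1}$. An eigenvalue $s$ of $K$ with $|s|>1$ satisfies $|s/(1+s)|\ge1/2$. Hence $\nu(K)\le4\|H\|_2^2$.

Compress the $T_l$ to a finite-dimensional subspace, so that $K$ changes by at most $1$ in norm. The compression does not increase $\nu$, and it equals its own partial transpose. Lemma 5.1 gives a staircase with
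$$\dim\mathcal W\le2048\,rb\,\|H\|_2^2,\qquad\|P_{\mathcal W}^\perp(I+K)\|\le2+\sqrt{8r(2b+1)} .$$

If $\mathcal W=0$, take $K_+=0$. Otherwise, in the notation of Definition 5.1, take
$$G=\sum_i\eta^{-2i}u_iu_i^\top,\qquad T=\sum_{j:\,k_j\ge1}\eta^{2k_j+1}v_jv_j^\top .$$
Since the inputs are distinct, $G$ is the Gram matrix of a bounded non-negative kernel $g$. Let $K_+=gT$.

The eigenvalues of $G\otimes T$ on the vectors $u_i\otimes v_j$ are $\eta^{2(k_j-i)+1}$. So $H_+=(G\otimes T)(G\otimes T+I)^{-1}$ tends to $P_{\mathcal W}$ in Hilbert–Schmidt norm as $\eta\to\infty$. For large $\eta$, both $\|H_+\|_2^2\le Crb\|H\|_2^2$ and $\|(I-H_+)(I+K)\|^2\le Crb$. The identity
$$(I-H_+)f=(I-H_+)(I+K)(I-H)f$$
completes the proof. ∎

### D.2 Lower bound

**The kernel.** Let $L=\lfloor\log_2r\rfloor-1\ge2$ and $\eta>1$. We index coordinates by binary words, with juxtaposition denoting concatenation. For words $p,z,q$ of length at most $L$, put $d(z)=L+1-|z|$ and
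$$A_ze_p=\eta^{-d(z)|p|}\,\mathbf 1[|pz|\ge L]\,e_{pz},\qquad B_ze_q=\eta^{d(z)(2L+1-|zq|)}e_{zq}.$$
The rows of $A_z$ are the words $u$ with $L\le|u|\le2L$. The rows of $B_z$ are the words $y$ with $|y|\le2L$. Define
$$K_0=\sum_zA_z\otimes B_z,\qquad\breve{\mathbf K}=\sum_z\begin{pmatrix}0&A_z\\A_z^\top&0\end{pmatrix}\otimes\begin{pmatrix}0&B_z\\B_z^\top&0\end{pmatrix}.$$
There are fewer than $2^{L+1}\le r$ terms, and their factors are symmetric. So $\breve{\mathbf K}$ is the block matrix of an $r$-term kernel with finite-rank values. Its size $D$ depends only on $L$. Its non-zero singular values are those of $K_0$ and of $K_0^\Gamma$, each taken twice.

**Few singular values are large.** Counting columns gives $\operatorname{rank}K_0\le4^{L+1}$. Since $|p|\le L\le|u|$, the entry of $K_0^\Gamma$ in row $(u,q)$ and column $(p,y)$ is non-zero exactly when $uq=py$ and $|u|-|p|\le L$. With $w=uq$, it then equals
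$$\eta^{(L+1-|u|+|p|)(2L+1-|w|)}. \tag{6}$$

Let $K_1$ have the entry (6) whenever $uq=py=w$ and $|w|\le2L$, and zero otherwise. For fixed $w$, (6) is a function of the row times a function of the column. So $\operatorname{rank}K_1\le2^{2L+1}$.

Wherever $K_0^\Gamma$ and $K_1$ differ, one factor in the exponent of (6) is positive and the other is non-positive. Thus $K_0^\Gamma-K_1$ has entries in $[-1,1]$ and norm at most $D$. It follows that, for every $\eta$, at most $12\cdot4^L$ singular values of $\breve{\mathbf K}$ exceed $D$.

**The error of the stabilizer.** Put $\Lambda=2D^24^D$. Among the $D+1$ values $\lambda=2D^24^j$ with $0\le j\le D$, choose one for which $(\lambda/2,2\lambda)$ contains no singular value of $\breve{\mathbf K}$. Then the pair is admissible, $\|H\|\le2$, and $\|H\|_2^2\le48\cdot4^L+1$.

Let $\mathcal F$ consist of targets whose values at the inputs are $f=\breve{\mathbf K}\zeta/\Lambda$ with $\|\zeta\|\le1$. Since $(I-H)f=(\lambda/\Lambda)H\zeta$,
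$$\sup_{F\in\mathcal F}\mathcal E(\breve K,\lambda;F)\le53\cdot4^L. \tag{7}$$
Fix $\eta=2\Lambda\sqrt{L8^L}$.

**The error of a non-negative separable kernel.** Let its block matrix be $G\otimes T$, and let $\mathcal W$ be the closed span of the product eigenvectors with eigenvalue above $\lambda'$. Then
$$\sup_{F\in\mathcal F}\mathcal E(K_+,\lambda';F)\ge\frac{\dim\mathcal W}{4}+\frac{\|P_{\mathcal W}^\perp\breve{\mathbf K}\|^2}{4\Lambda^2}. \tag{8}$$
We show that (8) is at least $L8^L/128$. We may assume that $\dim\mathcal W<\infty$ and $\|P_{\mathcal W}^\perp\breve{\mathbf K}\|<\eta$. Ordering the eigenvectors of $G$ by decreasing eigenvalue exhibits $\mathcal W$ as a staircase with lengths $k_j$.

For $0\le s\le L$, put $a_s=2^{L+s-2}$ and $a_s'=2^{2L-s-2}$. We claim that at least $a_s'$ of the lengths satisfy $k_j\ge a_s$. If not, then $\mathcal W^\perp\supset U^\perp\otimes V^\perp$ for some $U,V$ with $\dim U<a_s$ and $\dim V<a_s'$.

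Let $E_1$ be spanned by the row coordinates $u$ of length $L+s$, and $E_2$ by the row coordinates $y$ of length $2L-s$. For $|p|=s$ and $|q|=L-s$, the projection of $\breve{\mathbf K}(e_p\otimes e_q)$ onto $E_1\otimes E_2$ is $\eta\,\omega_{pq}$, where
$$\omega_{pq}=\sum_{|z|=L}e_{pz}\otimes e_{zq}.$$
There are $2^L$ pairs $(p,q)$, and $\sum_{p,q}\|\omega_{pq}\|^2=4^L$.

Let $\Pi_1$ project onto $E_1\ominus(E_1\cap U^\perp)$, and let $\Pi_2$ project onto $E_2\ominus(E_2\cap V^\perp)$. Their ranks are less than $a_s$ and $a_s'$. Hence
$$\sum_{p,q}\|(\Pi_1\otimes I)\omega_{pq}\|^2=2^{L-s}\operatorname{Tr}\Pi_1\le\frac{4^L}4,\qquad\sum_{p,q}\|(I\otimes\Pi_2)\omega_{pq}\|^2=2^s\operatorname{Tr}\Pi_2\le\frac{4^L}4 .$$
So some $\omega_{pq}$ has a projection onto $(E_1\cap U^\perp)\otimes(E_2\cap V^\perp)$ of squared norm at least $2^{L-1}\ge1$. This space lies in $\mathcal W^\perp$, so $\|P_{\mathcal W}^\perp\breve{\mathbf K}\|\ge\eta$. This contradiction proves the claim.

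Finally, group the indices $i$ into the disjoint ranges $a_s/2<i\le a_s$. Then
$$\dim\mathcal W=\sum_i\#\{j:k_j\ge i\}\ge\sum_{s=0}^L\frac{a_sa_s'}2=\frac{(L+1)8^L}{32}.$$
Thus (8) is at least $L8^L/128$. Comparing with (7) gives a ratio of at least $L2^L/6784$, which has order $r\log(2r)$. ∎
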